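# Whom Does the Firm Engage? A Short Proof of the Engagement Reversal Under Worker Mobility

Claude

*Autonomous unpublished manuscript*

**Abstract.** Singh, Ghosh, and Dai (2026) show, in a two-period model of work with a fallible AI, that worker mobility can reverse which workers a firm keeps engaged. Among workers less productive than the AI, a single firm's first-period engagement weakly falls with skill. When two identical firms compete for workers in the terminal period, engagement weakly rises with skill, given a power wage, a single-crossing condition, and a bound on the marginal wage. We give a short, self-contained proof of this result and of the policy and equilibrium characterizations behind it. One sign comparison yields existence, symmetry, and uniqueness of the pure-strategy equilibrium. Log-concavity of one function then determines which workers are engaged and how intensely. The argument also replaces the bound on the marginal wage with a weaker, exact condition. Under the power wage, engagement is nondecreasing on a nonempty single-crossing domain for every sorting friction if and only if the engagement cutoff has nonnegative slope at the AI benchmark.

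**Key words:** human–AI interaction, human capital, logit competition, log-concavity

## 1. Introduction

Consider a claims department whose AI system settles routine files better than its adjusters do. Each file routed through an adjuster costs some output, but it keeps the adjuster in practice. A manager who is preparing for the day the system fails will give that practice to the weakest adjusters. A manager who is competing for staff, and can offer only the skill the job builds, may give it to the strongest.

Singh, Ghosh, and Dai (2026), henceforth SGD, formalize this contrast and call it the *engagement reversal*. It is their principal result, stated across their Propositions 1–4 and Corollaries 2–3. It compares a single firm's first-period policy with the terminal-period equilibrium of two identical firms, for workers whose skill is below the AI benchmark.

Most of their proof concerns the two-firm game. They exclude asymmetric equilibria, establish quasiconcavity against every rival action, and check the corner profiles separately. They then find the shape of the engagement cutoff through three successive differentiations and a case distinction on the wage exponent. A further argument handles the intensity of engagement.

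We prove the same statements from three observations. First, engagement converts current margin into future skill at a constant rate. The single firm therefore solves the same problem for every worker, and only its feasible interval changes.

Second, the firm that engages more employs at least half of the workers. Under SGD's single-crossing condition, it therefore wants to engage less whenever it is above the candidate equilibrium. Likewise, the firm that engages less wants to engage more whenever it is below the candidate. This comparison confirms the candidate and excludes every other pure profile.

Third, under the power wage, the gain from engagement is log-concave in skill, because it is a power of an affine function times a concave function. The shape of the cutoff follows at once. Moreover, engagement has no effect on a worker at the AI benchmark, so the gain curves for all engagement levels meet there. On the single-crossing domain, if the highest curve is increasing, log-concavity forces the others to be increasing too. This gives the reversal under a weaker hypothesis than SGD's, and that hypothesis is necessary if the reversal is to hold for every sorting friction.

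Table 1 matches the two sets of results. We use no lemma of SGD and no equilibrium existence theorem.

**Table 1. The two proofs compared**

| Result in SGD | Argument in SGD | Result and argument here |
|---|---|---|
| Propositions 1–2 | Karush–Kuhn–Tucker cases; differentiation of the policy | Proposition 1: projection onto an interval |
| Proposition 3, Corollary 2 | Symmetry lemma; quasiconcavity; corner checks | Proposition 2: one sign comparison |
| Single-crossing domain (appendix) | Derivatives of a quotient; an auxiliary maximization | Lemma 1: sign of a convex function |
| Proposition 4 | Three differentiations; cases $b<2$ and $b\ge2$ | Proposition 3: log-concavity |
| Corollary 3 | Bound on the marginal wage; implicit differentiation; two limit arguments | Proposition 4: the same log-concavity |

Section 2 discusses earlier work, and Section 3 restates the model. Sections 4 and 5 treat one firm and two firms, respectively. Section 6 concludes. The proofs are in the appendix.

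## 2. Related Literature

This paper draws on two lines of work, one that supplies the question and one that supplies the methods.

The first concerns skill under automation and mobility. Bainbridge (1983) observes that automation deprives operators of the practice they need when it fails. Becker (1962) and Acemoglu and Pischke (1999) ask when employers pay for portable skill. SGD join these themes. The model, the reversal, the single-crossing condition, the marginal-payoff formula, and the scalar $\Delta_2$ below are all theirs, and theirs is the only earlier proof of the reversal that we know. Aouad et al. (2026) study skill and unreliable AI when workers choose their own effort. Their basic model is solved by topping up an input to a fixed target, the same familiar device we use in Section 4. Our contribution to this line is a simpler proof and the exact condition in Proposition 4.

The second concerns uniqueness and comparative statics in games. Equilibria under logit demand are studied by Milgrom and Roberts (1990), Caplin and Nalebuff (1991), and Aksoy-Pierson et al. (2013). For symmetric games, Hefti (2017) separates the exclusion of asymmetric equilibria from the uniqueness of symmetric ones, and SGD's proof has the same division. Looking at extreme actions is a standard device (Milgrom and Roberts 1990), as is comparing the marginal payoffs of a higher and a lower player (for example, Johnson et al. 2023). We compare the extreme actions directly with the candidate, which makes the division unnecessary.

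Ordering the roots of ordered functions, in place of differentiating them, follows Milgrom and Roberts (1994). Generalized concavity is central to Caplin and Nalebuff (1991), who use it to control profit as a function of a firm's own price. We apply log-concavity in the worker's type.

## 3. Model

The model and assumptions are those of SGD, in slightly compressed notation.

### 3.1. Production and Skill Dynamics

In period $t\in\{1,2\}$, the AI has capability $\alpha_t\in(0,1)$ and fails with probability $\pi_t\in(0,1)$. A firm assigns engagement $h\in[0,1]$ to a worker of skill $s\le\alpha_t$, pays the market wage $W(s)$, and earns the margin

$$
M_t(s,h)=\lambda R\Big[(1-\pi_t)\big(\alpha_t-\delta h(\alpha_t-s)\big)+\pi_t s\Big]-W(s). \tag{1}
$$

Here $\lambda R>0$ scales revenue, and $\delta\in(0,1)$ is the worker's influence on output when the AI functions. The worker's next skill is

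$$
g_t(s,h)=\alpha_t-a_t(h)(\alpha_t-s),\qquad a_t(h)\triangleq1+(1-\pi_t)\big[\gamma-(\phi\pi_t+\gamma)h\big], \tag{2}
$$

where $\phi>0$ and $\gamma>0$ are the rates of learning and erosion. In SGD's notation, $a_t(h)=1-\Gamma(h;A_t)$.

**Assumption 1.** *The technology satisfies $\alpha_1\le\alpha_2$, $\pi_2\le\pi_1$, and $\phi\pi_t(1-\pi_t)<1$ for $t=1,2$.*

The last inequality makes $a_t(h)$ positive on $[0,1]$. Thus $g_t$ is strictly increasing in $s$, and a worker below the benchmark stays below it.

**Assumption 2.** *Initial skill lies in $(\underline s,\alpha_1)$, where $\underline s_2$ solves $g_2(\underline s_2,0)=0$ and $\underline s$ solves $g_1(\underline s,0)=\underline s_2$.*

Because $a_2(0)>1$, we have $0<\underline s_2<\alpha_2$. Period-2 skill lies in $(\underline s_2,\alpha_2)$ and final skill is positive. The floor at zero that SGD attach to (2) therefore never binds.

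### 3.2. Payoffs and the Price of Skill

The discount factor is $\beta>0$. The worker values final skill by a function $B$.

**Assumption 3.** *The functions $W,B:[0,1]\to\mathbb R_+$ are strictly increasing, strictly convex, and $C^2$ on $(0,1]$. Also, $W(0)=0$ and $W(\alpha_t)<\lambda R\alpha_t$ for $t=1,2$.*

These three assumptions hold throughout. The *power wage* is the special case $B(s)=W(s)=s^b$ with $b>1$.

Two facts follow directly. For $0<s\le\alpha_t$, the bracket in (1) is at least $s$, and convexity gives $W(s)\le sW(\alpha_t)/\alpha_t<\lambda Rs$. Hence

$$
M_t(s,h)>0. \tag{3}
$$

For $s<\alpha_t$, both (1) and (2) are affine in $h$, with

$$
\partial_hg_t=(1-\pi_t)(\phi\pi_t+\gamma)(\alpha_t-s)>0,\qquad \partial_hM_t=-c_t\,\partial_hg_t,\qquad c_t\triangleq\frac{\lambda R\delta}{\phi\pi_t+\gamma}. \tag{4}
$$

A unit of future skill thus costs $c_t$ units of current margin, whatever the worker's skill.

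## 4. The Single-Firm Benchmark

A firm with no rival chooses $(h_1,h_2)$ to maximize $M_1(s,h_1)+\beta M_2(g_1(s,h_1),h_2)$. Let $\tau\triangleq\lambda R\pi_2-c_1/\beta$, the fallback revenue from a unit of skill net of its price. Define the *target skill* $s^*$ as the unique maximizer of $\tau y-W(y)$ on $[0,\alpha_1]$. When $W'(0)<\tau<W'(\alpha_1)$, this is SGD's target $(W')^{-1}(\tau)$. The definition also covers their two boundary cases.

**Proposition 1.** *For each $s\in(\underline s,\alpha_1)$, the single firm has a unique optimal policy. It sets $h_2^{\mathrm{sf}}=0$, and:*

*(i) if $s^*\ge g_1(s,1)$, then $h_1^{\mathrm{sf}}(s)=1$;*

*(ii) if $g_1(s,0)<s^*<g_1(s,1)$, then the worker is brought exactly to $s^*$, with*

$$
h_1^{\mathrm{sf}}(s)=\frac{s^*-g_1(s,0)}{(1-\pi_1)(\phi\pi_1+\gamma)(\alpha_1-s)}; \tag{5}
$$

*(iii) if $s^*\le g_1(s,0)$, then $h_1^{\mathrm{sf}}(s)=0$.*

*Engagement $h_1^{\mathrm{sf}}$ is nonincreasing in skill, and strictly decreasing where it is interior.*

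All workers share one target, so those who start lower receive more engagement. This is the first half of the reversal.

## 5. Worker Mobility

In the terminal period, two identical firms simultaneously choose engagement for workers of skill $s\in(\underline s_2,\alpha_2)$. A firm that chooses $x$ against its rival's $y$ obtains the share and profit

$$
\sigma(x,y)=\frac1{1+\exp\big(\beta[B(g_2(s,y))-B(g_2(s,x))]/\eta\big)},\qquad \Pi(x,y)=\sigma(x,y)M_2(s,x),
$$

where $\eta>0$ is the sorting friction.

### 5.1. Terminal Period: The Equilibrium

Define the *engagement gain*

$$
\theta(s,h)\triangleq\frac{\beta}{2c_2}\,B'(g_2(s,h))\,M_2(s,h)>0,\qquad s\in(\underline s_2,\alpha_2]. \tag{6}
$$

SGD's gain is $F_2=\lambda R\delta\,\theta/\eta$, so comparing $F_2$ with $\lambda R\delta$ is the same as comparing $\theta$ with $\eta$. Their engagement cutoff is $\bar\eta(s)\triangleq\theta(s,0)$. Their *single-crossing condition* at skill $s$ is

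$$
B''(g_2(s,h))\,M_2(s,h)<c_2\,B'(g_2(s,h))\qquad\text{for all }h\in[0,1]. \tag{7}
$$

**Proposition 2.** *Suppose $s\in(\underline s_2,\alpha_2)$ satisfies (7). Then $\theta(s,h)$ is strictly decreasing in $h$, and the game has exactly one pure-strategy Nash equilibrium. Both firms choose $h_2^*(s)$, where:*

*(i) if $\eta\le\theta(s,1)$, then $h_2^*(s)=1$;*

*(ii) if $\theta(s,1)<\eta<\theta(s,0)$, then $h_2^*(s)$ is the root in $(0,1)$ of $\theta(s,h)=\eta$;*

*(iii) if $\theta(s,0)\le\eta$, then $h_2^*(s)=0$.*

*In particular, $h_2^*(s)>0$ if and only if $\eta<\bar\eta(s)$.*

A firm that is ahead of its rival has fewer workers left to attract, which weakens its incentive to engage. A firm that is behind has more. Any gap between the firms therefore reinforces the pull of at least one of them toward $h_2^*(s)$.

Under the power wage, the skills that satisfy (7) form an upper band.

**Lemma 1.** *Under the power wage, the set $D_2$ of skills in $(\underline s_2,\alpha_2)$ satisfying (7) is nonempty if and only if $(b-1)(\lambda R-\alpha_2^{b-1})<c_2$. In that case $D_2=(\bar{\bar s}_2,\alpha_2)$, where $\bar{\bar s}_2$ is the unique solution in $(\underline s_2,\alpha_2)$ of $c_2g_2(s,0)=(b-1)M_2(s,0)$.*

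### 5.2. The Engagement Reversal

Under the power wage, the slope of the cutoff at the benchmark has the sign of SGD's scalar

$$
\Delta_2\triangleq(b-1)\big[1+\gamma(1-\pi_2)\big](\lambda R\alpha_2-\alpha_2^b)+\alpha_2\big(\lambda R\pi_2-b\alpha_2^{b-1}\big). \tag{8}
$$

This sign determines which workers are engaged.

**Proposition 3.** *Under the power wage, $\log\theta(s,h)$ is strictly concave in $s$ on $(\underline s_2,\alpha_2]$ for each $h$. Moreover:*

*(i) if $\Delta_2\ge0$, the cutoff $\bar\eta$ is strictly increasing on $(\underline s_2,\alpha_2]$;*

*(ii) if $\Delta_2<0$, it strictly increases to a peak at some $s_2^\dagger\in(\underline s_2,\alpha_2)$ and then strictly decreases.*

*In both cases, the engaged workers in $D_2$ form the possibly empty interval $E_2(\eta)=\{s\in D_2:\eta<\bar\eta(s)\}$. This interval expands as $\eta$ falls, starting from the skills with the highest cutoff.*

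The same sign determines how intensely they are engaged.

**Proposition 4.** *Suppose the wage is a power wage and $D_2$ is nonempty. Then $h_2^*$ is continuous on $D_2$. It is nondecreasing on $D_2$ for every $\eta>0$ if and only if $\Delta_2\ge0$.*

*When $\Delta_2\ge0$, the gain $\theta(s,h)$ is strictly increasing in $s\in D_2$ for each $h$. With the convention $\inf\emptyset=\alpha_2$, the thresholds*

$$
\hat s_2^D=\inf\{s\in D_2:\theta(s,0)>\eta\},\qquad \overline s_2^D=\inf\{s\in D_2:\theta(s,1)\ge\eta\}
$$

*then satisfy $\bar{\bar s}_2\le\hat s_2^D\le\overline s_2^D\le\alpha_2$. Within $D_2$, engagement is zero for $s\le\hat s_2^D$, interior and strictly increasing for $\hat s_2^D<s<\overline s_2^D$, and full for $s\ge\overline s_2^D$.*

Propositions 1 and 4 together give the reversal. SGD's Corollary 3 assumes $\lambda R\pi_2\ge b\alpha_2^{b-1}$, which makes the second term of (8) nonnegative. The first term is positive by Assumption 3. Their hypothesis therefore implies $\Delta_2>0$, and their corollary is a special case of Proposition 4.

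**Example 1.** One of the calibrations in SGD's Section OA.4 has $b=1.2$, $\alpha_2=0.9$, $\pi_2=0.35$, $\phi=0.5$, $\gamma=0.3$, $\delta=0.5$, and $\lambda R=3$. The domain $D_2$ is nonempty, because $(b-1)(\lambda R-\alpha_2^{b-1})\approx0.40$ and $c_2\approx3.16$. SGD's hypothesis fails, because $\lambda R\pi_2=1.05$ and $b\alpha_2^{b-1}\approx1.17$. However, $\Delta_2\approx0.32$, so engagement is nondecreasing on $D_2$ at every sorting friction.

## 6. Concluding Remarks

The engagement reversal rests on a constant price of skill, a comparison of worker shares with one half, and log-concavity in skill. Under the power wage and on the single-crossing domain, whom firms engage and how much they engage them are governed by the same scalar $\Delta_2$.

The comparison has the same scope as in SGD. It sets a single firm's first period against the terminal period under mobility, and it makes no claim about equilibria where (7) fails. We have not revisited SGD's separate results on AI capability and reliability or on the first-period game. In that game a firm also profits from the skill its rival builds, so our share comparison does not carry over, and SGD exhibit asymmetric equilibria.

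## Appendix: Proofs

**Proof of Proposition 1.** Period-2 skill is below $\alpha_2$, so (4) gives $h_2^{\mathrm{sf}}=0$. Take $y=g_1(s,h_1)$ as the decision variable. By (4) and (1), profit equals

$$
-c_1y+\beta\big[\lambda R\pi_2y-W(y)\big]=\beta\big[\tau y-W(y)\big]
$$

plus terms independent of $y$. This function is strictly concave, with its maximum over $[0,\alpha_1]$ at $s^*$. The unique optimal $y$ is thus the point of $[g_1(s,0),g_1(s,1)]\subset(0,\alpha_1)$ nearest to $s^*$, which gives (i)–(iii).

Equivalently, $h_1^{\mathrm{sf}}(s)$ is the ratio in (5) truncated to $[0,1]$. By (2), that ratio is a positive constant times

$$
a_1(0)-\frac{\alpha_1-s^*}{\alpha_1-s}.
$$

This expression is nonincreasing in $s$. It is strictly decreasing if $s^*<\alpha_1$, as holds whenever case (ii) occurs. *Q.E.D.*

**Proof of Proposition 2.** By (4) and (7),

$$
\partial_h\theta=\frac{\beta\,\partial_hg_2}{2c_2}\big[B''(g_2)M_2-c_2B'(g_2)\big]<0.
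$$

Cases (i)–(iii) therefore define a single number $h^*=h_2^*(s)$, and

$$
\begin{aligned}
h<h^*&\iff\theta(s,h)>\eta &&\text{for }h\in[0,1),\\
h>h^*&\iff\theta(s,h)<\eta &&\text{for }h\in(0,1].
\end{aligned}\tag{A1}
$$

The logit derivative is $\partial_x\sigma=\sigma(1-\sigma)\beta B'(g_2(s,x))\,\partial_hg_2/\eta$. With (4), this gives

$$
\partial_x\Pi(x,y)=\frac{\sigma c_2\,\partial_hg_2}{\eta}\Big[2(1-\sigma)\,\theta(s,x)-\eta\Big].
$$

The prefactor and $\theta$ are positive. The factor $2(1-\sigma)$ is at most one when $x\ge y$ and at least one when $x\le y$. By (A1),

$$
\partial_x\Pi(x,y)<0\ \text{ if }x>h^*\text{ and }x\ge y,\qquad
\partial_x\Pi(x,y)>0\ \text{ if }x<h^*\text{ and }x\le y. \tag{A2}
$$

Taking $y=h^*$ shows that $\Pi(\cdot,h^*)$ increases up to $h^*$ and decreases after it. Hence $(h^*,h^*)$ is an equilibrium. At any other profile, the larger action exceeds $h^*$ or the smaller action falls short of it. By (A2), a firm taking that action gains from a small move toward $h^*$. *Q.E.D.*

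**Proof of Lemma 1.** Under the power wage, (7) reads $(b-1)M_2(s,h)<c_2g_2(s,h)$ for all $h$. By (4), the inequality is tightest at $h=0$. It is therefore equivalent to

$$
\psi(s)\triangleq c_2g_2(s,0)-(b-1)M_2(s,0)>0.
$$

The function $\psi$ is continuous and convex on $[\underline s_2,\alpha_2]$, and $\psi(\underline s_2)<0$ by (3). Once it is nonnegative at some skill, it is thus positive at every higher skill. So $D_2$ is nonempty exactly when $\psi(\alpha_2)=\alpha_2[c_2-(b-1)(\lambda R-\alpha_2^{b-1})]$ is positive, and it then consists of the skills above the unique zero of $\psi$. *Q.E.D.*

**Proof of Proposition 3.** Under the power wage,

$$
\log\theta(s,h)=\text{constant}+(b-1)\log g_2(s,h)+\log M_2(s,h).
$$

As functions of $s\in(\underline s_2,\alpha_2]$, $g_2$ is positive and affine, and $M_2$ is positive and strictly concave. The logarithm is strictly increasing and concave, so $\log\theta$ is strictly concave in $s$.

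In particular, $(\log\bar\eta)'$ is strictly decreasing. Its value at $\alpha_2$ is

$$
\frac{(b-1)a_2(0)}{\alpha_2}+\frac{\lambda R\pi_2-b\alpha_2^{b-1}}{\lambda R\alpha_2-\alpha_2^b}=\frac{\Delta_2}{\alpha_2(\lambda R\alpha_2-\alpha_2^b)}.
$$

If $\Delta_2\ge0$, the derivative is positive below $\alpha_2$, which gives (i). If $\Delta_2<0$, it is negative near $\alpha_2$. It is also positive somewhere, because $\bar\eta>0$ and $\bar\eta(s)\to0$ as $s\downarrow\underline s_2$. It thus changes sign exactly once, which gives (ii).

In both cases the sets $\{s:\bar\eta(s)>\eta\}$ are intervals that expand as $\eta$ falls. By Proposition 2, their intersections with the interval $D_2$ are the engaged sets. *Q.E.D.*

**Proof of Proposition 4.** *Continuity.* By (A1) and the continuity of $\theta$, the sets $\{s\in D_2:h_2^*(s)>h\}$ and $\{s\in D_2:h_2^*(s)<h\}$ are open for every $h$. Hence $h_2^*$ is continuous.

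*Sufficiency.* Let $\Delta_2\ge0$ and fix $h$. For every $s\in D_2$,

$$
\theta(s,h)\le\theta(s,0)\le\theta(\alpha_2,0)=\theta(\alpha_2,h).
$$

The inequalities come from Propositions 2 and 3(i). The equality holds because (1) and (2) do not depend on $h$ at $s=\alpha_2$. On $(\bar{\bar s}_2,\alpha_2]$, the strictly concave function $\log\theta(\cdot,h)$ therefore attains its maximum at the right endpoint, so it is strictly increasing.

Now take $s<s'$ in $D_2$. By (A1), every $h\in[0,h_2^*(s))$ satisfies $\theta(s',h)>\theta(s,h)>\eta$, and hence $h<h_2^*(s')$. Thus $h_2^*(s)\le h_2^*(s')$. If $h=h_2^*(s)$ is interior, then $\theta(s',h)>\theta(s,h)=\eta$, and (A1) makes the inequality strict.

The two sets that define the thresholds are $\{h_2^*>0\}$ and its subset $\{h_2^*=1\}$. By monotonicity both are upper intervals of $D_2$. By continuity the first is open and the second is closed in $D_2$. This gives the three bands.

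*Necessity.* Let $\Delta_2<0$. Choose $s<s'$ in $D_2$, both above $s_2^\dagger$, and set $\eta=\bar\eta(s')$. Proposition 3(ii) gives $\bar\eta(s)>\eta$. By Proposition 2, $h_2^*(s)>0=h_2^*(s')$, so engagement is not nondecreasing at this $\eta$. *Q.E.D.*
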